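# Concept Interpolation over Embeddings: A Dichotomy for $\mathcal{EL}_\bot$-Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept interpolation extends description logic reasoning with the principle that natural concepts are convex. In logics of interpolation, knowledge about a vector space is supplied through qualitative betweenness statements. We study what happens when the reasoner is given the space itself. The input is an embedding, which places finitely many full-dimensional open rational polytopes inside natural concepts. The question is whether the ontology and convexity together force a further such polytope, given by its vertices, into a conjunction of natural concepts. We classify this problem for every fixed $\mathcal{EL}_\bot$ TBox. Either it is solvable in polynomial time, with the dimension part of the input, or it is not recursively enumerable, even for unit cubes in a fixed dimension that depends on the TBox. A cycle test on a finite graph computed from the TBox decides which case applies. The boundary runs through very simple ontologies: two concept definitions that share an existential restriction are tractable, whereas three are undecidable.

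## 1 Introduction

An ontology and an embedding describe the same concepts in different ways. The ontology states which combinations of concepts imply which others, while the embedding says where known instances lie in a vector space. Gärdenfors (2000) proposed a principle that connects the two, namely that natural concepts occupy convex regions. Ibáñez-García, Gutiérrez-Basulto and Schockaert (2020) built this principle into the description logic $\mathcal{EL}$. They thereby obtained a model-theoretic account of *interpolation*: whatever lies between instances of a natural concept is an instance too.

In their framework the embedding stays outside the logic. It is summarized in advance by statements such as $\textit{Zebra}\sqsubseteq\textit{Rabbit}\bowtie\textit{Giraffe}$, and only these are used for reasoning. The underlying aim, however, is to let inductive and deductive steps feed each other, and this can create regions that the summary never mentions. Consider the definitions

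$$\begin{aligned}\textit{LungInfection}&\equiv\textit{Infection}\sqcap\exists\textit{site}.\textit{Lung}\\ \textit{LungInflammation}&\equiv\textit{Inflammation}\sqcap\exists\textit{site}.\textit{Lung}\end{aligned}$$

and suppose that an embedding supplies regions for the four disorders. Convexity extends *LungInfection* to the convex hull of its regions. Wherever this hull meets *Inflammation*, the definitions yield *LungInflammation*. The hull of that concept then grows and may reach further into *Infection*, and so on. The process need not stop.

We ask for which ontologies its outcome can be computed. We fix a TBox in $\mathcal{EL}_\bot$, that is, $\mathcal{EL}$ with disjointness. It contains no betweenness assertions, since the embedding takes their place. The input consists of full-dimensional open rational polytopes labelled with natural concepts, together with a query polytope given by its vertices. We associate a finite directed graph with the TBox and prove the following dichotomy.

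- If the graph is acyclic, entailment is decidable in polynomial time, even when the process above never terminates.
- If the graph has a cycle, entailment is not recursively enumerable. This holds in a fixed dimension depending on the TBox, for consistent inputs in which every polytope is a unit cube.

The two definitions above fall on the tractable side. Adding a third of the same shape, say for *LungInjury*, makes reasoning undecidable.

Both halves rest on one description of the least regions that satisfy the ontology (Theorem 1). It expresses each nonempty region as an intersection of convex hulls. Feedback loops like the one above disappear from this description, and we show that every loop that survives can simulate arbitrary computations.

## 2 Background

**Syntax.** $\mathcal{EL}_\bot$ concepts are built from concept names $A$ and role names $r$ by
$$C,D:=\top\mid\bot\mid A\mid C\sqcap D\mid\exists r.C.$$
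A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. We write $\mathcal T\models C\sqsubseteq D$ for classical entailment, which is decidable in polynomial time (Baader, Brandt and Lutz 2005). All TBoxes are assumed to be satisfiable. Some concept names are designated as *natural*, and $N$ denotes the set of natural names occurring in $\mathcal T$.

**Semantics.** Following Ibáñez-García et al. (2020), an $n$-dimensional *geometric model* of $\mathcal T$ is a classical model with domain $\mathbb R^n$ in which each $A\in N$ has a convex extension. The extension of a concept or role is written $\mathrm{reg}(\cdot)$. We omit the mappings that those authors use to interpret non-interference assertions.

**Convexity.** We write $\mathrm{conv}(S)$ for the convex hull and $\overline S$ for the closure of $S$. We use the following standard facts (Rockafellar 1970).

- The convex hull of an open set is open.
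- An open convex set is the interior of its closure.
- Closure commutes with $\mathrm{conv}$ on bounded sets.
- Closure commutes with the intersection of finitely many open convex sets that have a common point.

## 3 $\mathcal{EL}_\bot$ with Embeddings and Natural Concepts

**Syntax.** A *cell* in $\mathbb R^m$ is the interior of a full-dimensional rational polytope. A *region assertion* has the form $P\sqsubseteq C$, where $P$ is a cell and $C$ is a conjunction of names from $N$ that is satisfiable w.r.t. $\mathcal T$. An $m$-dimensional *embedding* $\mathcal E$ is a finite set of region assertions with cells in $\mathbb R^m$.

A cell may be a learned box, or a small cube around the vector of a known instance. The cells of $\mathcal E$ can be given by vertices or by inequalities.

**Semantics.** A *model* of $(\mathcal T,\mathcal E)$ is a geometric model of $\mathcal T$, of any dimension $n\ge m$, such that $P\subseteq\mathrm{reg}(C)$ for all $P\sqsubseteq C$ in $\mathcal E$. Here $\mathbb R^m$ is identified with $\mathbb R^m\times\{0\}$. The extra dimensions will be needed only for witnesses of existential restrictions.

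**Definition 1.** $\mathrm{Sub}(\mathcal T)$ is the following problem. Given an embedding $\mathcal E$ and a region assertion $Q\sqsubseteq C$ of the same dimension, with $Q$ given by its vertices, decide whether $Q\subseteq\mathrm{reg}(C)$ in every model of $(\mathcal T,\mathcal E)$.

**Types.** For $\Gamma\subseteq N$, let
$$\mathrm{cl}(\Gamma)=\{A\in N\mid\mathcal T\models\sqcap\Gamma\sqsubseteq A\},$$
where $\sqcap\Gamma$ is the conjunction of $\Gamma$. A *type* is a set $y=\mathrm{cl}(y)$ such that $\sqcap y$ is satisfiable w.r.t. $\mathcal T$. The set $L$ of types is closed under intersection and has the least element $\mathbf 0=\mathrm{cl}(\emptyset)$.

Two types $a,b$ are *compatible* if $\mathrm{cl}(a\cup b)$ is a type, which is then denoted $a\vee b$. Every region assertion is equivalent to some $P\sqsubseteq\sqcap y$ with $y\in L$, and we call $y$ the *label* of $P$.

**Definition 2.** A type *hits* a set $G\subseteq N$ if it intersects $G$, and *misses* it otherwise.

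1. A *gap* of a type $t$ is a set $t\setminus u$, where $u$ is maximal among the types strictly contained in $t$.
2. A type is *emergent* for $G$ if it hits $G$ and equals $a\vee b$ for two types $a,b$ that miss $G$. A *source* of $G$ is an inclusion-minimal emergent type.
3. The *dependency graph* of $\mathcal T$ has vertex set $L$, and an edge from $t$ to $s$ whenever $s$ is a source of a gap of $t$.

We call $\mathcal T$ *tame* if this graph is acyclic, and *wild* otherwise.

Intuitively, a gap lists alternative ways of taking a last step towards $t$. A source is a minimal situation in which the TBox produces one of these alternatives without using any of them.

**Observation 1.** *A source of a gap of $t$ is not contained in $t$.*

Indeed, if $a,b\subseteq t$ both miss $t\setminus u$, then $a\vee b\subseteq u$.

**Example 1.** Let $\mathcal T_n=\{A_i\equiv C_i\sqcap\exists\textit{site}.\textit{Lung}\mid 1\le i\le n\}$, with natural names $A_i$ and $C_i$. Its types are $c_J=\{C_i\mid i\in J\}$ and $\hat c_J=c_J\cup\{A_i\mid i\in J\}$, for $J\subseteq\{1,\dots,n\}$.

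For $n=2$, the only join $a\vee b$ that can differ from $a\cup b$ is the largest type $\hat c_{12}$. So all edges end there, and by Observation 1 none starts there. Hence $\mathcal T_2$ is tame.

For $n=3$, the gap $\{A_1,A_2\}$ of $\hat c_{12}$ has the source $\hat c_{23}=\hat c_3\vee c_2$. Symmetrically, the gap $\{A_2,A_3\}$ of $\hat c_{23}$ has the source $\hat c_{12}$. Hence $\mathcal T_3$ is wild.

**Example 2.** Roles are not needed for wildness. Take $\{A\sqcap C\sqsubseteq B,\ B\sqcap D\sqsubseteq A\}$, with all names natural. The gap $\{A\}$ of $\{A,B,C\}$ has the source $\{A,B,D\}$, whose gap $\{B\}$ has the source $\{A,B,C\}$.

**Example 3.** If $L$ is a distributive lattice, then $(a\vee b)\cap t=(a\cap t)\vee(b\cap t)$, so the graph has no edges. This happens when $\mathcal T_n$ is extended by $B\equiv\exists\textit{site}.\textit{Lung}$ with $B$ natural, since the types then correspond to the subsets of $\{B,C_1,\dots,C_n\}$. Requiring one more concept to be convex can thus make a wild TBox tame.

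## 4 Least Regions

### 4.1 Canonical Models

Fix $\mathcal T$ and an $m$-dimensional embedding $\mathcal E$. A set $I\subseteq L$ is *admissible* if it is downward closed and contains $\mathbf 0$ and all labels of $\mathcal E$. The main case is $I=L$. Smaller sets will be used by our algorithm.

**Definition 3.** An *$I$-family* consists of convex sets $X_y\subseteq\mathbb R^m$, for $y\in I$, such that

- (C1) $X_{\mathbf 0}=\mathbb R^m$, and $X_y$ contains every cell with label $y$;
- (C2) $X_z\subseteq X_y$ whenever $y\subseteq z$;
- (C3) $X_y\cap X_z\subseteq X_{y\vee z}$ whenever $y\vee z$ exists and belongs to $I$.

These conditions are preserved by intersections, so there is a least $I$-family $X^I$. Its members are open, because their interiors form an $I$-family too. For $y\ne\mathbf 0$, the set $X^I_y$ lies in the convex hull of all cells, because assigning this hull to every $y\neq\mathbf 0$ gives an $I$-family.

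We call the sets $X^L_y$ the *least regions*. A *clash* is a pair of incompatible types whose least regions intersect.

**Proposition 1.** *$(\mathcal T,\mathcal E)$ has a model iff there is no clash. In that case, for each type $y$, it entails $Q\sqsubseteq\sqcap y$ iff $Q\subseteq X^L_y$.*

### 4.2 Interpolation in Canonical Models

Fix an admissible $I$ and write $X=X^I$. For $G\subseteq N\setminus\mathbf 0$, let $P_G$ be the union of the cells whose label hits $G$, and put
$$Y_G=\mathrm{conv}\bigcup\{X_y\mid y\in I\text{ hits }G\}.$$
The first lemma identifies what contributes to this hull.

**Lemma 1.** $Y_G=\mathrm{conv}\big(P_G\cup\bigcup\{X_s\mid s\in I\text{ is a source of }G\}\big)$.

A point of $Y_G$ need not belong to any concept in $G$, since it may lie between instances of different concepts. Nevertheless, once a type has an instance, these hulls determine its region exactly. This is where full-dimensionality is used.

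**Lemma 2.** *If $t\in I\setminus\{\mathbf 0\}$ and $X_t\ne\emptyset$, then $X_t$ is the intersection of the sets $Y_G$ over all gaps $G$ of $t$.*

Combining the lemmas and taking closures gives the following description.

**Theorem 1.** *If $t\in I\setminus\{\mathbf 0\}$ and $X_t\ne\emptyset$, then*
$$\overline{X_t}=\bigcap_{G\text{ gap of }t}\overline{Y_G},\qquad \overline{Y_G}=\mathrm{conv}\Big(\overline{P_G}\ \cup\bigcup_{s\in I\text{ source of }G}\overline{X_s}\Big).\tag{1}$$

**Example 4.** Consider $\mathcal T_2$ with the planar embedding
$$\begin{gathered}(-3,1)\times(0,1)\sqsubseteq C_1,\qquad(-1,3)\times(0,1)\sqsubseteq C_2,\\ (-3,-2)\times(0,1)\sqsubseteq A_1,\qquad(2,3)\times(0,1)\sqsubseteq A_2,\\ (-1,1)\times(0,\tfrac12)\sqsubseteq A_1\sqcap A_2.\end{gathered}$$
Suppose that we alternate between taking convex hulls and applying the TBox. If each $A_i$ lies in the hull of its outer square and $(-1,1)\times(0,h)$, then one round later the same holds with $(2+h)/3$ in place of $h$. So no finite number of rounds puts all of $(-1,1)\times(0,1)$ into $A_1\sqcap A_2$.

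Theorem 1 gives the limit at once. The gaps of $\hat c_{12}$ are $\{A_1,A_2\}$, $\{A_1,C_1\}$ and $\{A_2,C_2\}$, and none has a source. The three hulls intersect in exactly $(-1,1)\times(0,1)$.

## 5 Complexity of Reasoning with Embeddings

### 5.1 Tame TBoxes

For a tame TBox, equation (1) is a terminating recursion that can be unfolded into a linear program. It applies only to types with nonempty regions, and these are not known in advance. We therefore start with a small admissible set and enlarge it whenever two computed regions intersect.

**Theorem 2.** *If $\mathcal T$ is tame, then $\mathrm{Sub}(\mathcal T)$ is in PTime. Moreover, for every embedding and every type $y\ne\mathbf 0$, the closure of $X^L_y$ is a polytope (possibly empty).*

### 5.2 Wild TBoxes

For $R\subseteq\mathbb R^d\times\mathbb R^d$, an *$R$-path* is a sequence $\xi_0,\xi_1,\dots$ with $(\xi_n,\xi_{n+1})\in R$ for all $n$. We reduce from the following problem.

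**Lemma 3.** *For some fixed $d$, it is $\Pi^0_1$-hard to decide, given a rational polytope $R\subseteq\mathbb R^d\times\mathbb R^d$ and a point $\xi_0\in\mathbb Q^d$, whether an infinite $R$-path starts at $\xi_0$.*

This lemma is auxiliary and we claim no novelty for it. The appendix proves it by combining a standard piecewise-linear simulation of machines (cf. Koiran, Cosnard and Garzon 1994) with complementary slackness.

Let $\mathcal T$ be wild. The difficulty is that $\mathcal T$ is arbitrary apart from its cycle, so we must keep all its other consequences from disturbing the simulation.

**The cycle.** By Observation 1 the graph has no loops. Traversing a cycle twice if necessary, we obtain types $t_0,\dots,t_{k-1}$ with $k\ge3$, indexed modulo $k$, such that $t_{j+1}$ is a source of a gap $G_j=t_j\setminus u_j$ of $t_j$. Write
$$t_{j+1}=a_{j+1}\vee b_{j+1},\qquad\text{where }a_{j+1}\text{ and }b_{j+1}\text{ miss }G_j.$$
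Thus $a_j,b_j,u_j\subsetneq t_j$. Every gap of $t_j$ is hit by $a_j$ or $b_j$, and we choose the notation so that $a_j$ hits $G_j$.

**The markers.** Given $R$ and $\xi_0$, choose a closed rational cube $\Omega$ with $R\subseteq\Omega\times\Omega$. Let $m=k(d+3)$, and divide the coordinates of $\mathbb R^m$ into $k$ blocks of length $d+3$.

For $\xi\in\mathbb R^d$ with coordinate sum $\Sigma\xi$, let $[\xi]_j$ be the vector that equals $(1-\Sigma\xi,\ \xi,\ 0,\ 0)$ in block $j$ and is zero elsewhere. Let $f_j$ and $g_j$ be the unit vectors of the last two coordinates of block $j$. The *markers of level $j$* are the following labelled points.

| Kind | Point | Label |
|---|---|---|
| transition | $2[\xi]_j-[\xi']_{j+1}$, for each vertex $(\xi,\xi')$ of $R$ | $a_j$ |
| unit | $f_j$ | $a_j$ |
| unit | $g_j$ | $b_j$ |
| filler | $2[\xi]_j-f_j$ and $2[\xi]_j-g_j$, for each vertex $\xi$ of $\Omega$ | $u_j$ |

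All markers lie in the hyperplane $H$ of points with coordinate sum $1$. The transition markers make the hull for $G_j$ in (1) perform one step of $R$. The remaining markers ensure that the other gaps of $t_j$ do not obstruct this step.

**The embedding.** Put $\varepsilon=1/(4mk)$ and $\square=(0,\varepsilon)^m$, and let $e_1,\dots,e_m$ be the standard basis. Put $q_j=[\xi_0]_j$ and $o_j=q_j+\omega$, where $\omega$ is the centre of $m\varepsilon e_1+\square$. For each $j$, the embedding $\mathcal E$ contains the following *cells of level $j$*:

1. $v+\square$ with the label of $v$, for each marker $v$ of level $j$;
2. $q_j+m\varepsilon e_i+\square$ with label $t_j$, for $1\le i\le m$;
3. $3o_j-2o_{j+1}+\square$ with label $a_j$.

**Lemma 4.** *$(\mathcal T,\mathcal E)$ has a model. For every $\xi\in\mathbb R^d$, the point $[\xi]_0$ lies in the closure of $X^L_{t_0}$ iff an infinite $R$-path starts at $\xi$.*

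The query $q_0+\square\sqsubseteq\sqcap t_0$ then yields the lower bound.

**Theorem 3.** *If $\mathcal T$ is wild, there is an $m$ such that $\mathrm{Sub}(\mathcal T)$ is $\Pi^0_1$-hard on $m$-dimensional inputs that have a model and in which all cells, including the query, are translates of $(0,1)^m$. Moreover, for some embedding and some type $y\neq\mathbf 0$, the closure of $X^L_y$ is not a polytope.*

A $\Pi^0_1$-hard set is not recursively enumerable. Also, there are at most $2^{|N|}$ types, so the dependency graph can be built in exponential time. We obtain our main result.

**Theorem 4.** *For every satisfiable $\mathcal{EL}_\bot$ TBox $\mathcal T$ with designated natural names, the following are equivalent:*

1. *$\mathcal T$ is tame;*
2. *$\mathrm{Sub}(\mathcal T)$ is in PTime;*
3. *$\mathrm{Sub}(\mathcal T)$ is recursively enumerable;*
4. *for every embedding, the closures of the least regions of all types other than $\mathbf 0$ are polytopes.*

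*Whether these conditions hold is decidable in time exponential in the size of $\mathcal T$.*

This limits what can be achieved by summarizing an embedding before reasoning. For a wild TBox, no algorithm can translate embeddings and queries into a logic with recursively enumerable entailment while preserving all answers. In particular, every sound and effective extraction of betweenness statements into a decidable logic misses some consequences.

## 6 Related Work

The closest work is that of Ibáñez-García et al. (2020), whose geometric semantics we adopt. For qualitative betweenness and non-interference assertions, they prove PSpace-hardness by adapting an idea of Schockaert and Prade (2013). Our transition markers borrow from that proof the device of representing a step by a reflected point $2p-p'$. Qualitative betweenness has also been combined with spatial constraints (Schockaert and Li 2018) and given an abstract semantics (Schockaert, Ibáñez-García and Gutiérrez-Basulto 2021). In these works, coordinates are not part of the input.

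Research on ontology embeddings asks whether convex models exist and how to find them (Gutiérrez-Basulto and Schockaert 2018; Kulmanov et al. 2019; Lacerda, Ozaki and Guimarães 2023; Lourenço et al. 2026). We instead ask what holds in all convex models that extend a given embedding. Classifying individual ontologies follows work on ontology-mediated querying, including the classification for $\mathcal{EL}$ by Lutz and Sabellek (2019) and the dichotomy for closed predicates by Lutz, Seylan and Wolter (2018). We know of no earlier classification for geometric data.

The idea of a dependency graph on a finite lattice comes from the theory of lower bounded lattices (Freese, Ježek and Nation 1995). Grätzer and Wehrung (1999) use an acyclicity condition of this kind to characterize when a saturation process in tensor products always terminates. Tameness is different from termination, as Example 4 shows.

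Cardó (2024) studies when hulls and intersections generate infinitely many polytopes from finitely many points. Basu et al. (2026) compute least solutions of recursive inclusions between convex sets, built from convex combinations, unions and geometric joins. Their operations do not include intersection, which is what conjunction contributes here.

The relations in Lemma 3 are linear-constraint loops (Ben-Amram et al. 2025). Their termination from *all* real initial states is decidable (Karimov, Ouaknine and Worrell 2026), so it matters that the initial state is given.

## 7 Conclusions and Future Work

We have determined for which $\mathcal{EL}_\bot$ TBoxes deduction and interpolation over full-dimensional polytopes can be integrated exactly. Reasoning either reduces to linear programming or admits no sound and complete effective proof system, and one can tell which from the TBox alone.

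Several questions remain open. Our polynomial bound treats the TBox as fixed, and we have not determined the combined complexity for tame TBoxes. Lemma 2 relies on open cells, so the upper bound does not cover single points or other lower-dimensional data. Finally, it would be interesting to extend the classification to TBoxes that themselves contain in-between concepts or non-interference assertions.

# Appendix

## Proofs for Section 4

**Proof of Proposition 1.** Write $X=X^L$. In any model, the sets $\mathrm{reg}(\sqcap y)\cap\mathbb R^m$ form an $L$-family, so they contain the sets $X_y$. Hence a clash rules out models, and $Q\subseteq X_y$ implies entailment. It remains to construct, when there is no clash, a model with $\mathrm{reg}(\sqcap y)\cap\mathbb R^m=X_y$ for all types $y$. We adapt the usual canonical model for $\mathcal{EL}$.

For $p\in\mathbb R^m$, the types $y$ with $p\in X_y$ are pairwise compatible and closed under $\vee$. So there is a largest one, $\nu(p)$, and $p\in X_y$ iff $y\subseteq\nu(p)$. For $A\in N$, the set $S_A=\{p\in\mathbb R^m\mid A\in\nu(p)\}$ is convex. It equals $X_{\mathrm{cl}(\{A\})}$ if $A$ is satisfiable, and is empty otherwise.

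Let $D_1,\dots,D_h$ be the satisfiable concepts $D$ such that some $\exists r.D$ occurs in $\mathcal T$. Let $w_1,\dots,w_h$ be the last $h$ unit vectors of $\mathbb R^{m+h}$, and put $\nu(w_i)=\{A\in N\mid\mathcal T\models D_i\sqsubseteq A\}$.

Every point of $\mathrm{conv}(\mathbb R^m\cup\{w_1,\dots,w_h\})$ is, in a unique way, a convex combination with positive weights of some of the $w_i$ and at most one point of $\mathbb R^m$. Define its $\nu$-value as the intersection of theirs. Put $\nu(p)=\mathbf 0$ for all other $p\in\mathbb R^{m+h}$. Every $\nu(p)$ is then a type. The set $\{p\mid A\in\nu(p)\}$ is the whole space if $A\in\mathbf 0$, and is $\mathrm{conv}(S_A\cup\{w_i\mid A\in\nu(w_i)\})$ otherwise.

Let $C_p=D_i$ if $p=w_i$, and $C_p=\sqcap\nu(p)$ for all other $p$. For the concept and role names of $\mathcal T$, define
$$\mathrm{reg}(A)=\{p\mid\mathcal T\models C_p\sqsubseteq A\},\qquad\mathrm{reg}(r)=\{(p,w_i)\mid\mathcal T\models C_p\sqsubseteq\exists r.D_i\}.$$
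For $A\in N$ we have $\mathrm{reg}(A)=\{p\mid A\in\nu(p)\}$, which is convex.

By induction on the subconcepts $C$ of $\mathcal T$, we show that $p\in\mathrm{reg}(C)$ iff $\mathcal T\models C_p\sqsubseteq C$. Names, $\top$ and conjunctions are immediate. The case of $\bot$ holds because each $C_p$ is satisfiable. If $p\in\mathrm{reg}(\exists r.D)$, then for some $i$ the TBox entails $C_p\sqsubseteq\exists r.D_i$ and $D_i\sqsubseteq D$, hence also $C_p\sqsubseteq\exists r.D$. Conversely, if it entails the latter, then $D$ is satisfiable. So $D=D_i$ for some $i$, and $w_i$ is a witness.

Thus the interpretation is a geometric model of $\mathcal T$. It satisfies $\mathrm{reg}(\sqcap y)\cap\mathbb R^m=X_y$, and therefore also $\mathcal E$. ∎

**Proof of Lemma 1.** Let $Y'$ denote the right-hand side. Clearly $Y'\subseteq Y_G$. Put $X'_y=X_y\cap Y'$ if $y$ hits $G$, and $X'_y=X_y$ otherwise. These convex sets satisfy (C1) and (C2).

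For (C3), let $p\in X'_y\cap X'_z$ and $y\vee z\in I$. Then $p\in X_{y\vee z}$, and we must show that $p\in Y'$ if $y\vee z$ hits $G$. This is clear if $y$ or $z$ hits $G$. Otherwise $y\vee z$ is emergent for $G$, so it contains a source $s$. Then $s\in I$ and $p\in X_s\subseteq Y'$.

Hence $X'$ is an $I$-family. Since $X$ is least, $X_y\subseteq Y'$ for every $y\in I$ that hits $G$. ∎

**Proof of Lemma 2.** Let $W$ be the intersection of the sets $Y_G$. It is open and convex, and it contains $X_t$ because $t$ hits its own gaps. Suppose that $W\ne X_t$. Since $W$ is connected and $X_t$ is nonempty and open, $W$ contains a boundary point $p_0$ of $X_t$.

Choose $\rho>0$ such that $W$ contains the open ball of radius $2\rho$ around $p_0$, and choose $o\in X_t$ with $\|o-p_0\|<\rho$. Let $p$ be a point of the closed set $\mathbb R^m\setminus X_t$ nearest to $o$. Then $0<\|p-o\|<\rho$, so $p\in W$. The open ball $B$ with centre $o$ and radius $\|p-o\|$ lies in $X_t$.

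Every open convex set $O$ with $B\subseteq O$ and $p\notin O$ is contained in the half-space
$$U=\{x\mid(x-p)\cdot(o-p)>0\}.$$
Indeed, some hyperplane through $p$ has $O$ strictly on one side, and the only hyperplane through $p$ that avoids $B$ is the tangent one.

Let $w$ be the join of all types $y\subseteq t$ with $p\in X_y$. All joins below $t$ exist and belong to $I$, so (C3) gives $p\in X_w$. Hence $w\ne t$, and there is a gap $G=t\setminus u$ with $w\subseteq u$.

If $y\in I$ hits $G$, then $y\cap t\not\subseteq w$, so $p\notin X_{y\cap t}$. On the other hand, $B\subseteq X_t\subseteq X_{y\cap t}$. It follows that $X_y\subseteq X_{y\cap t}\subseteq U$. Therefore $W\subseteq Y_G\subseteq U$, which contradicts $p\in W$. ∎

## Proof of Theorem 2

Call an admissible set $I$ *inhabited* if $X^I_y\ne\emptyset$ for all $y\in I$.

**Describing the regions.** We use the standard linear encoding of convex hulls (Balas 1998). For a compact convex set $S$, let
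$$K(S)=\{(\lambda,\lambda x)\mid\lambda\ge0,\ x\in S\}\cup\{0\}.$$
A *description* of $S$ is a system of linear constraints whose solution set projects onto $K(S)$. The closure of a cell has a description of polynomial size, in either input format. Descriptions can be combined using
$$K(\mathrm{conv}(S\cup S'))=K(S)+K(S'),\qquad K(S\cap S')=K(S)\cap K(S').$$

Let $I$ be inhabited and $y\in I\setminus\{\mathbf 0\}$. Since the dependency graph is acyclic, unfolding (1) expresses $\overline{X^I_y}$ by hulls and intersections of closures of cells. The number of occurrences of each cell is bounded by a function of $\mathcal T$ alone. Thus $\overline{X^I_y}$ is a polytope, and a description of it can be computed in polynomial time.

**Two tests.** For $y,z\in I\setminus\{\mathbf 0\}$, linear programming now decides the following in polynomial time.

- Whether $Q\subseteq X^I_y$. This holds iff every vertex of $Q$ lies in $\overline{X^I_y}$.
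- Whether $X^I_y\cap X^I_z\ne\emptyset$. This holds iff $\overline{X^I_y}\cap\overline{X^I_z}$ has nonempty interior. Equivalently, this set contains $p,\ p+\eta e_1,\dots,p+\eta e_m$ for some $p$ and some $\eta>0$, which we test by maximizing $\eta$.

**Finding the nonempty regions.** Start with the smallest admissible set $I$, which is inhabited by (C1) and (C2). As long as there are compatible $y,z\in I$ with $y\vee z\notin I$ and $X^I_y\cap X^I_z\ne\emptyset$, add $y\vee z$ and all types below it. Such $y$ and $z$ differ from $\mathbf 0$, so the second test applies.

The enlarged set $I'$ is again inhabited. Indeed, the restriction of $X^{I'}$ to $I$ is an $I$-family, so it contains $X^I$ componentwise. By (C3), $X^{I'}_{y\vee z}$ is then nonempty, and (C2) covers the other new types.

The process stops after at most $|L|$ rounds. For the final $I$, extending $X^I$ by empty sets gives an $L$-family. Conversely, $X^L$ restricts to an $I$-family. So $X^L$ agrees with $X^I$ on $I$ and is empty elsewhere. By Proposition 1, the two tests now decide entailment. Queries with label $\mathbf 0$ are always entailed, and queries with a label outside $I$ are entailed only if there is a clash. ∎

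## Proof of Lemma 3

**A piecewise-linear map.** Fix a two-counter machine whose halting problem, as a function of the initial counter values, is $\Sigma^0_1$-complete (Minsky 1967). An instruction either increments a counter, or tests a counter for zero and decrements it if it is nonzero. We may assume that there is one halting instruction, and that the two successors of each test differ.

Let $\mathbb R^c$ have a block $(s,r_1,r_2)$ for each instruction, and an auxiliary block $(s,r_1,r_2,\zeta)$ for each test. A configuration with counter values $\kappa_1,\kappa_2$ is encoded by putting $(1,2^{-\kappa_1},2^{-\kappa_2})$ in the block of its instruction and zero elsewhere. We define a linear map $M$ block by block. The rules are given for the first counter, and the second is symmetric.

- The block of an increment is sent to $(s,r_1/2,r_2)$ in the block of its successor.
- The block of a test is sent to $(s,r_1,r_2,2r_1-s)$ in its auxiliary block.
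- An auxiliary block is sent to $(\zeta,\ r_1-s+\zeta,\ r_2-s+\zeta)$ in the block of the zero successor, plus $(s-\zeta,\ 2r_1-2\zeta,\ r_2-\zeta)$ in the block of the other successor.
- The halting block is sent to zero.

Let $x_0$ encode the initial configuration, and put $x_{n+1}=(Mx_n)^+$, where $(\cdot)^+$ replaces negative entries by zero. During a test, $\zeta=1$ if the counter is zero and $\zeta=0$ otherwise. So the sequence follows the computation and stays in $[0,1]^c$. Let $h$ be the first coordinate of the halting block. The machine runs forever iff $(x_n)_h=0$ for all $n$.

**A convex relation.** Let $\alpha=\sum_{i,j}|M_{ij}|$, and choose a rational $\delta\in(0,1)$ with $\delta\alpha\le1/4$. A *state* is a triple
$$(x,\mu,\sigma)\in[0,1]^c\times[0,2]^c\times[-2\alpha,2\alpha].$$
Let $\mathbf 1$ be the all-ones vector. For every state, all entries of $\mathbf 1+\delta M^{\mathsf T}\mu$ lie in $[1/2,3/2]$. Let $R_0$ be the polytope of pairs of states satisfying
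$$x_h=0,\qquad x'\ge Mx,\qquad\mu\le\mathbf 1+\delta M^{\mathsf T}\mu',\qquad\sigma=\mathbf 1\cdot x'+\delta\sigma'.$$
Let $S_0$ be the polytope of states with $x=x_0$ and $\sigma=\mu\cdot Mx_0$. We claim that an infinite $R_0$-path starts in $S_0$ iff the machine runs forever. Both directions use the identity
$$\mathbf 1\cdot x'-\mu\cdot Mx+\delta\mu'\cdot Mx'=\mu\cdot(x'-Mx)+x'\cdot(\mathbf 1+\delta M^{\mathsf T}\mu'-\mu).\tag{2}$$

Consider an infinite path from $S_0$, and let $\gamma_n$ be the value of $\sigma-\mu\cdot Mx$ in its $n$-th state. At step $n$, the left side of (2) equals $\gamma_n-\delta\gamma_{n+1}$, and the right side is a sum of nonnegative terms. Since $\gamma_0=0$ and the $\gamma_n$ are bounded,
$$\sum_{n\ge0}\delta^n(\gamma_n-\delta\gamma_{n+1})=0.$$
Hence all these terms vanish. At each step, $\mu_i>0$ therefore implies $x'_i=(Mx)_i$, and $\mu_i=0$ implies $x'_i=0$. As $x'\ge(Mx)^+$, we get $x'=(Mx)^+$. So the path follows the computation, and the constraint $x_h=0$ shows that it never halts.

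Conversely, suppose that the machine runs forever. Let $\Delta_n$ be the diagonal matrix with entry $1$ where $Mx_n$ is positive and $0$ elsewhere. The map
$$(\mu_n)_{n}\mapsto\big(\Delta_n(\mathbf 1+\delta M^{\mathsf T}\mu_{n+1})\big)_{n}$$
is a contraction of $([0,2]^c)^{\mathbb N}$ in the supremum norm. Take its fixed point and put $\sigma_n=\mu_n\cdot Mx_n$. The first three constraints of $R_0$ hold. The right side of (2) vanishes at every step, which gives the fourth.

**A single initial point.** Add one coordinate, so that $d=2c+2$, and let $\xi_0=(0,\dots,0,1)$. Let $R$ be the convex hull of the pairs $((\eta,0),(\eta',0))$ with $(\eta,\eta')\in R_0$ and the pairs $(\xi_0,(\eta,0))$ with $\eta\in S_0$. The successors of $\xi_0$ are exactly the points of $S_0\times\{0\}$. On points with last coordinate zero, $R$ agrees with $R_0$. Thus an infinite $R$-path starts at $\xi_0$ iff the machine runs forever. ∎

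## Proof of Theorem 3

We first prove Lemma 4. Throughout, $I=L$ and $X=X^L$. Let $\ell_i$ denote the sum of the coordinates in block $i$. A marker of level $i$ has $\ell_i\ge1$, and every other marker has $\ell_i\le0$. All labels of level $i$ are contained in $t_i$.

If $z$ is a type, then no type is emergent for $N\setminus z$. Hence Lemma 1 gives
$$y\not\subseteq z\ \Longrightarrow\ X_y\subseteq\mathrm{conv}\bigcup\{\text{cells whose label is not contained in }z\}.\tag{3}$$

**There is a model.** On a cell whose level is not $i$, we have $\ell_i\le3m\varepsilon<1/k$. Let $p\in X_y\cap X_z$ with $y,z\ne\mathbf 0$. All points of cells have coordinate sum greater than $1$, and hence so does $p$. Thus $\ell_i(p)>1/k$ for some $i$. By (3), both $y$ and $z$ are contained in $t_i$, so they are compatible. There is no clash, and Proposition 1 provides a model.

**From paths to regions.** Let $\eta_0,\eta_1,\dots$ be an infinite $R$-path, and put $p_n=[\eta_n]_n$, reading block and level indices modulo $k$. Call $\rho>0$ *good* if
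$$p_n(\rho):=\frac{o_n+\rho p_n}{1+\rho}\in\overline{X_{t_n}}\qquad\text{for all }n.$$
Each $o_j$ lies in an open cell with label $t_j$, and the points $p_n$ are bounded. So all sufficiently small $\rho$ are good.

Suppose that $\rho$ is good. We show that $4\rho/3$ is good too. By Theorem 1, it suffices to check that $p_n(4\rho/3)\in\overline{Y_G}$ for every gap $G$ of $t_n$.

For $G=G_n$, we have
$$(1+\rho)\,p_{n+1}(\rho)+\tfrac12(3o_n-2o_{n+1})+\rho\,(2p_n-p_{n+1})=\tfrac32o_n+2\rho p_n.$$
Dividing by $3/2+2\rho$ expresses $p_n(4\rho/3)$ as a convex combination of three points. The first lies in $\overline{X_{t_{n+1}}}$. The second is a corner of a cell with label $a_n$. The third is a convex combination of transition markers with label $a_n$. Both $t_{n+1}$ and $a_n$ hit $G_n$, so all three points lie in $\overline{Y_{G_n}}$.

Now let $G=t_n\setminus u$ be another gap. By maximality, $u_n\not\subseteq u$, so $u_n$ hits $G$. One of $a_n,b_n$ hits $G$ as well. If $a_n$ does, then $\overline{Y_G}$ contains $f_n$. It also contains $2p_n-f_n$, which is a convex combination of filler markers, and hence it contains their midpoint $p_n$. If $b_n$ hits $G$, use $g_n$ instead. Since also $o_n\in Y_G$, we get $p_n(4\rho/3)\in\overline{Y_G}$.

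Thus there are arbitrarily large good values of $\rho$. Passing to the limit gives $[\eta_0]_0\in\overline{X_{t_0}}$.

**From regions to paths.** For $y\ne\mathbf 0$, put $Z_y=\overline{X_y}\cap H$. The closures of all cells, and hence all these sets $\overline{X_y}$, lie on one side of $H$. So intersection with $H$ commutes with taking convex hulls of such sets. The closure of a cell $v+\square$ of the first kind meets $H$ exactly in the marker $v$. The closures of the other cells do not meet $H$.

Let $V_j$ be the set of markers whose label hits $G_j$. Lemma 1 and (3) now give
$$Z_{t_j}\subseteq\mathrm{conv}\Big(V_j\ \cup\bigcup_{s\text{ source of }G_j}Z_s\Big),\tag{4}$$
$$y\not\subseteq z\ \Longrightarrow\ Z_y\subseteq\mathrm{conv}\{\text{markers whose label is not contained in }z\}.\tag{5}$$
In particular,
$$y\not\subseteq t_i\ \Longrightarrow\ \ell_i\le0\text{ on }Z_y.\tag{6}$$

Suppose that $[\xi]_j\in Z_{t_j}$. We show that $[\xi']_{j+1}\in Z_{t_{j+1}}$ for some $\xi'$ with $(\xi,\xi')\in R$. Repeating this step produces an infinite path.

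Consider the affine function $\lambda=1-\ell_j-\ell_{j+1}$. Since $k\ge3$, its values on markers are:

- $0$ on all markers of level $j$, and on the unit and filler markers of level $j+1$;
- $-1$ on the transition markers of level $j+1$;
- at least $1$ on all markers of other levels.

We check that $\lambda\ge0$ on every set on the right of (4).

(a) The labels $u_j$, $a_{j+1}$ and $b_{j+1}$ miss $G_j$. So $V_j$ contains no filler marker of level $j$, and no transition or unit marker of level $j+1$. Thus $\lambda\ge0$ on $V_j$.

(b) Let $s\ne t_{j+1}$ be a source of $G_j$. Then $s\not\subseteq t_j$ by Observation 1, and $s\not\subseteq t_{j+1}$ by minimality of the source $t_{j+1}$. By (6), $\lambda\ge1$ on $Z_s$.

(c) Let $w\in Z_{t_{j+1}}$. By (5) with $z=a_{j+1}$, the point $w$ is a convex combination of markers other than $f_{j+1}$ and the transition markers of level $j+1$. Hence $\lambda(w)\ge0$, and the $f_{j+1}$-coordinate of $w$ is nonpositive. Taking $z=b_{j+1}$ shows that its $g_{j+1}$-coordinate is nonpositive too.

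If moreover $\lambda(w)=0$, then the first combination in (c) uses only markers of level $j$ and non-transition markers of level $j+1$. The former have $\ell_j\ge1$ and the latter have $\ell_j=0$. But $\ell_j(w)\le0$ by (6) and Observation 1. So no marker of level $j$ is used, and $w$ vanishes on block $j$.

Now write $[\xi]_j$ as a convex combination according to (4), using at most one point from each convex set $Z_s$. Since $\lambda([\xi]_j)=0$, every term of positive weight has $\lambda=0$. By (a)–(c), the only possible terms are

- transition markers of level $j$;
- the unit markers $f_j$ and $g_j$;
- filler markers of level $j+1$;
- one point $w\in Z_{t_{j+1}}$ that vanishes on block $j$.

The $f_j$- and $g_j$-coordinates of $[\xi]_j$ are zero, which excludes the unit markers. Its $f_{j+1}$- and $g_{j+1}$-coordinates are also zero. All terms are nonpositive in these two coordinates, and each filler marker of level $j+1$ is negative in one of them. This excludes the fillers. Therefore
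$$[\xi]_j=\theta\,\big(2[\eta]_j-[\xi']_{j+1}\big)+(1-\theta)\,w$$
for some $\theta\in[0,1]$ and $(\eta,\xi')\in R$, where a term of weight zero is omitted. Comparing block $j$ on both sides gives $\theta=1/2$ and $\eta=\xi$. Consequently $[\xi']_{j+1}=w\in Z_{t_{j+1}}$. This proves Lemma 4.

**The reduction.** If $q_0+\square\subseteq X_{t_0}$, then $q_0\in\overline{X_{t_0}}$. Conversely, suppose that $q_0\in\overline{X_{t_0}}$. The cells of the second kind put each point $q_0+m\varepsilon e_i$ into $\overline{X_{t_0}}$. The simplex spanned by these points and $q_0$ contains $q_0+\square$. So this open cube lies in the interior of $\overline{X_{t_0}}$, which is $X_{t_0}$.

By Proposition 1 and Lemma 4, $(\mathcal T,\mathcal E)$ therefore entails $q_0+\square\sqsubseteq\sqcap t_0$ iff an infinite $R$-path starts at $\xi_0$. The construction is computable, and its dimension $m=k(d+3)$ depends only on $\mathcal T$. Scaling by $1/\varepsilon$ turns all cells into unit cubes. Lemma 3 gives $\Pi^0_1$-hardness.

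**A region that is not a polytope.** Apply the construction with $d=2$, $\Omega=[-1,1]^2$, $\xi_0=0$ and
$$R=\{(\xi,\Theta\xi)\mid\xi,\Theta\xi\in\Omega\},$$
where $\Theta$ is the rotation with cosine $3/5$ and sine $4/5$. This rotation has infinite order, so each orbit is dense in its circle. The starting points of infinite $R$-paths thus form the closed unit disc. By Lemma 4, an affine plane meets $\overline{X_{t_0}}$ in an affine copy of this disc. Hence $\overline{X_{t_0}}$ is not a polytope. ∎
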